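# Size-Free Logarithmic Regret in General-Sum Extensive-Form Games of Bounded Depth, with Near-Optimal Adaptation to Changing Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ players who learn in a general-sum extensive-form game with perfect recall, depth $K$, and at most $A$ actions per decision. Known regret bounds that are polylogarithmic in the number of rounds $T$ grow polynomially with the size of the tree. We give dynamics under which, for fixed $n$ and $K$, every player has regret $O((\ln A)^K\ln T)$, whatever the number of information sets. A coarse correlated equilibrium is therefore reached in $\widetilde O((\ln A)^K/\varepsilon)$ rounds. If the payoffs change over time, the same dynamics pay an additional $O((\ln A)^{K/2}\sqrt V\ln T)$, where $V$ is the player's own cumulative squared prediction error. For $n\geqslant K$, we prove that this term is optimal up to the factor $\ln T$, even for centralized algorithms with unlimited computation.

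## 1 Introduction

Consider $n\geqslant2$ players who repeatedly play an extensive-form game with perfect recall. The tree is fixed, with depth $K$ and at most $A$ actions at each decision. Chance moves may have any number of outcomes. The payoffs are general-sum, lie in $[0,1]$, and may be chosen by an adaptive adversary. In round $t$,

- each player $i$ receives a predictor $\hat u_i^t$ of its leaf payoffs and selects a behavioral strategy $x_i^t$;
- the profile $z^t=(x_1^t,\dots,x_n^t)$ becomes public, and player $i$ learns its own leaf payoffs $u_i^t$.

Predictors also take values in $[0,1]$, and $\hat u_i^1=0$. The *individual regret* and the *prediction error* of player $i$ are
$$
\mathrm{Reg}_i^T=\max_x\sum_{t=1}^T\big(u_i^t(x,z_{-i}^t)-u_i^t(z^t)\big),\qquad V_i^T=\sum_{t=1}^T(\rho_i^t)^2,
$$
where $\rho_i^t=\|u_i^t-\hat u_i^t\|_\infty$. In a fixed game, the choice $\hat u_i^t=u_i^{t-1}$ gives $V_i^T\leqslant1$. The uniform mixture of $z^1,\dots,z^T$ is then an $\varepsilon$-coarse correlated equilibrium (CCE) as soon as every regret is at most $\varepsilon T$.

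For fixed games, the best rate of convergence to a CCE known to us is $O(n\ln|\mathcal V|\ln T/T)$, where $|\mathcal V|$ counts a player's reduced pure strategies (Fan et al., 2024). The factor $\ln|\mathcal V|$ can be proportional to the number of information sets. Even without chance moves it can be of order $A^{K-1}$.

Two results suggest that this cost is inherent. Against arbitrary opponents, regret $\sqrt{T\ln|\mathcal V|}$ is nearly optimal (Fan et al., 2024). In deep games, efficient dynamics need almost polynomially many rounds under a complexity assumption (Peng and Rubinstein, 2024). Neither result answers the following question.

> *In general-sum games of bounded depth, can all players have logarithmic regret with no dependence on the number of information sets?*

We show that they can. Our algorithm, Reach-weighted Cautious Optimism (RCO), also handles changing payoffs.

- RCO guarantees, for every player and every $T$,
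$$
\mathrm{Reg}_i^T\leqslant3n\Big(\alpha+\sqrt{\alpha V_i^T}\Big)\ln(T+1),\qquad \alpha=100\,n\,\big(10^4n^3\max\{1,\ln A\}\big)^K .
$$
- For fixed $n\geqslant K$, every algorithm leaves some player with regret $\Omega\big((\ln A)^{K/2}\sqrt V\big)$ on some payoff sequence with prediction errors at most $V$.

RCO regularizes each decision in proportion to the probability of reaching it, which removes the size of the tree from the bound. Each player's regularizer then moves whenever the others move. We make all players share one regularizer, so that these movements cancel to first order when summed over players. A bound on the sum of regrets is not enough in a general-sum game, because a negative regret can hide a positive one. A learning rate that falls when regret becomes negative limits this compensation to a logarithmic term.

## 2 Related Work

We review regret bounds for extensive-form games and then the techniques used here.

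### 2.1 Learning in Extensive-Form Games

Counterfactual regret minimization has regret of order $\sqrt T$, with a factor that depends on the number of information sets (Zinkevich et al., 2007). In normal-form games, optimism gives a constant sum of regrets (Syrgkanis et al., 2015) and polylogarithmic individual regret (Daskalakis et al., 2021). For extensive-form games, Farina et al. (2022b) obtain $O(n\ln|\mathcal V|\ln^4T)$. Farina et al. (2022a) obtain $O(\ln T)$ times a polynomial in the size of the game.

Anagnostides et al. (2024) and Peng and Rubinstein (2024) prove computational lower bounds on the number of rounds, using games whose depth grows. The latter also reach approximate correlated equilibria of Bayesian games, which have depth one, in a number of rounds independent of the number of types. For CCE, our bound gives such independence at every fixed depth.

Time-varying games are studied by Zhang et al. (2022) and Anagnostides et al. (2023). Meng and Liu (2023) measure the error of an arbitrary payoff predictor in the supremum norm for two-player convex-concave games, and we use the same measure.

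### 2.2 Regularizers and Optimism

Dilated regularizers are due to Hoda et al. (2010). Sherman (2017) uses a regularizer that couples the two players of a box-simplex game to avoid a dependence on dimension. Liu et al. (2025) weight local regularizers by the reach probabilities of all players and use depth-dependent learning rates. Their regularizer is added to a zero-sum objective, whereas ours is a common cost.

Optimistic updates follow Rakhlin and Sridharan (2013). Choosing a learning rate through a logarithmic barrier is the cautious optimism of Soleymani et al. (2025), which builds on the lifting of Farina et al. (2022a). Those analyses use a separate, fixed regularizer for each player. Our task is to control one that depends on the entire profile.

## 3 Preliminaries

The nodes of the tree form levels $H_1,\dots,H_{K+1}$, and $H_{K+1}$ contains the leaves. Chance draws the first node from $H_1$. At a node in $H_k$ with $k\leqslant K$, all players choose actions simultaneously, and chance then draws a child in $H_{k+1}$. Each child determines its parent and the joint action. All chance probabilities are positive.

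A player is *active* at a node if it has at least two actions there. Its active nodes are partitioned into information sets. Nodes of one information set have the same actions. By perfect recall, they are also preceded by the same sequence of that player's information sets and actions.

An information set may meet several levels, so the players need not know how many moves have been made. Every finite perfect-recall game with at most $K$ player moves per path has this form, after merging chance moves and padding short paths.

For a behavioral strategy $x$, write $x_h$ or $x_I$ for its action distribution at a node $h$ or an information set $I$. Write $x[h]$ for the product of its action probabilities along the path to $h$. This product has a common value $x[I]$ on each of the player's information sets. For a profile $y$ of the other players, $y[h]$ is the product of their weights. If $c(h)$ is the corresponding product for chance, then $h$ is reached with probability
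$$
P_{(x,y)}(h)=c(h)\,x[h]\,y[h].
$$
A leaf function $u$ extends to profiles by $u(z)=\sum_{h\in H_{K+1}}P_z(h)u(h)$.

Let $\mathrm{Hel}(p,p')=\|\sqrt p-\sqrt{p'}\|_2\leqslant\sqrt2$. We use the standard facts that $\mathrm{Hel}^2\leqslant\mathrm{KL}$ and that $\mathrm{Hel}^2$ is subadditive over product distributions. Let $\mathrm{dist}_k(z,z')$ be the distance $\mathrm{Hel}$ between $P_z$ and $P_{z'}$ on $H_k$, and put $\|f\|_{z,k}^2=\sum_{h\in H_k}P_z(h)f(h)^2$.

A *rectangle* consists of two strategies $x,x'$ of one player and two profiles $y,y'$ of the others. The mixed difference of a function $F$ on it is
$$
\square F=F(x',y')-F(x',y)-F(x,y')+F(x,y).
$$

**Lemma 1.** *Let $z=(x_j)_j$ and $z'=(x'_j)_j$ be profiles, and let $f\colon H_k\to\mathbb R$.*

*(a) $\|f\|_{z,k}\leqslant\|f\|_{z',k}+\|f\|_\infty\,\mathrm{dist}_k(z,z')$.*

*(b) $\sum_{h\in H_k}|f(h)|\,|P_z(h)-P_{z'}(h)|\leqslant(\|f\|_{z,k}+\|f\|_{z',k})\,\mathrm{dist}_k(z,z')$.*

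*(c) If the corners of a rectangle are pairwise within $d$ in $\mathrm{dist}_k$, then*
$$
\sum_{h\in H_k}c(h)\,\big|x'[h]-x[h]\big|\,\big|y'[h]-y[h]\big|\leqslant4d^2 .
$$

*(d) For $k\leqslant K$, with $f_j(h)=\mathrm{Hel}(x_{j,h},x'_{j,h})$,*
$$
\mathrm{dist}_{k+1}(z,z')\leqslant\mathrm{dist}_k(z,z')+\Big(\sum_j\|f_j\|_{z,k}^2\Big)^{1/2}.
$$

## 4 Main Results

Section 4.1 presents RCO and its guarantee, and Section 4.2 gives the lower bound. All proofs, including that of Lemma 1, are in Section 4.3.

### 4.1 Reach-Weighted Cautious Optimism

Set
$$
\Lambda=\max\{1,\ln A\},\qquad W=10^4n^3\Lambda,\qquad w_k=W^{K+1-k},\qquad\alpha=100\,n\,w_1 .
$$
For a distribution $\pi$ on an action set, define
$$
g(\pi)=\frac{\mathrm{KL}(\pi\,\|\,\mathrm{uniform})}{\Lambda}\in[0,1],\qquad\varphi(\pi)=g(\pi)+\tfrac12g(\pi)^2\in\big[0,\tfrac32\big].
$$
Then $|\varphi(\pi')-\varphi(\pi)|\leqslant2|g(\pi')-g(\pi)|$. For fully mixed $\pi$, the Bregman divergence of $\varphi$ satisfies
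$$
\begin{aligned}
B_\varphi(\pi',\pi)&=\frac{1+g(\pi)}{\Lambda}\,\mathrm{KL}(\pi'\|\pi)+\frac{(g(\pi')-g(\pi))^2}{2}\\
&\geqslant\frac{\mathrm{Hel}(\pi',\pi)^2}{\Lambda}+\frac{(g(\pi')-g(\pi))^2}{2}.
\end{aligned}\tag{1}
$$
The last term controls changes of entropy directly. It is the reason that each level costs only one factor of $\Lambda$.

All players use the regularizer
$$
R(z)=\sum_{k=1}^Kw_kR_k(z),\qquad R_k(z)=\sum_{h\in H_k}P_z(h)\sum_{j=1}^n\varphi(x_{j,h}).
$$
Since $\sum_{k\leqslant K}w_k\leqslant\frac43w_1$, we have $0\leqslant R\leqslant2nw_1$.

**Lemma 2 (Regularized response).** *Fix a player and a fully mixed profile $y$ of the others. Let $L(x)$ be an affine function of the weights $x[h]$. For each $\lambda>0$, one backward pass produces a fully mixed strategy $x^\lambda$ such that, for every $x$,*
$$
\big[\lambda L(x^\lambda)-R(x^\lambda,y)\big]-\big[\lambda L(x)-R(x,y)\big]=\sum_{k=1}^Kw_k\sum_{h\in H_k}P_{(x,y)}(h)\,B_\varphi(x_h,x^\lambda_h).\tag{2}
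$$
*Moreover, $L(x^\lambda)$ is non-decreasing in $\lambda$.*

Define the instantaneous regret, its prediction, and the predicted cumulative regret by
$$
\begin{gathered}
r_i^t(x)=u_i^t(x,z^t_{-i})-u_i^t(z^t),\qquad m_i^t(x)=\hat u_i^t(x,z_{-i}^{t-1})-\hat u_i^t(z^{t-1}),\\
L_i^t=\sum_{s<t}r_i^s+m_i^t .
\end{gathered}
$$

> **Algorithm 1: RCO for player $i$**
>
> Let $z^0$ be uniform at every information set. In round $t=1,2,\dots$:
>
> 1. Set $\eta_i^t=\sqrt{\alpha/(\alpha+V_i^{t-1})}$.
> 2. Let $x^\lambda$ be the response of Lemma 2 to $L_i^t$ and $z_{-i}^{t-1}$. Put $\vartheta(\lambda)=\lambda L_i^t(x^\lambda)+\alpha$.
> 3. If $\vartheta(\eta_i^t)\geqslant0$, set $\lambda_i^t=\eta_i^t$. Otherwise find $\lambda_i^t\in(0,\eta_i^t]$ with $|\vartheta(\lambda_i^t)|\leqslant1/t$.
> 4. Play $x_i^t=x^{\lambda_i^t}$, and observe $z^t$ and $u_i^t$.

Step 3 can be carried out by bisection. Since $|L_i^t|\leqslant t$, we have $\vartheta\geqslant0$ on $(0,\alpha/t]$. Start from $[\alpha/t,\eta_i^t]$ and maintain $\vartheta(\lambda_-)\geqslant0>\vartheta(\lambda_+)$. After $\lceil2\log_2t\rceil$ halvings, $\lambda_+-\lambda_-\leqslant t^{-2}$. Lemma 2 gives $L_i^t(x^{\lambda_+})\geqslant L_i^t(x^{\lambda_-})\geqslant-\alpha/\lambda_-$. Hence $\vartheta(\lambda_+)\geqslant-\alpha(\lambda_+-\lambda_-)/\lambda_-\geqslant-1/t$.

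**Theorem 1 (Individual regret of RCO).** *If all players run Algorithm 1, then for all payoffs and predictors, every player $i$, and every $T\geqslant1$,*
$$
\mathrm{Reg}_i^T\leqslant3n\sqrt{\alpha\,(\alpha+V_i^T)}\;\ln(T+1).
$$
*In particular, in a fixed game with $\hat u_i^t=u_i^{t-1}$, every regret is at most $4n\alpha\ln(T+1)$. The average play is then an $\varepsilon$-CCE after $O\big(\frac{n\alpha}{\varepsilon}\ln\frac{n\alpha}{\varepsilon}\big)$ rounds.*

**Remark 1.** The bound for player $i$ involves only its own prediction error. A player whose payoffs are fixed keeps logarithmic regret even when all other payoffs are adversarial. No knowledge of $T$ or $V_i^T$ is needed in advance.

**Remark 2.** No player uses another player's payoffs. Each does use the tree, including its chance probabilities, and the previous behavioral profile. This is more than the payoff-gradient feedback used by Farina et al. (2022a,b). It is available to any self-play solver that traverses the tree.

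**Remark 3.** Round $t$ costs each player $O(\ln(t+1))$ passes over the tree. A pass solves one monotone scalar equation per information set. We treat these equations as solved exactly, as is usual for the normalizing constant of a regularized update.

**Remark 4.** The improvement concerns trees that are wide relative to their depth. For deep trees with little branching, bounds in terms of $\ln|\mathcal V|$ can be smaller. We have not optimized the constants or the powers of $n$.

### 4.2 A Lower Bound for Changing Payoffs

**Theorem 2 (Lower bound).** *Let $n\geqslant K$ and $Q=16K^2$. Suppose that $\ell=\lfloor\log_QA\rfloor-1\geqslant1$, and put $M=\ell^K$. There is a perfect-information tree of depth $K$, with at most $A$ actions per decision, that has the following property.*

*Let $\rho\in(0,1]$, and let $T\geqslant30K^2M$ be a multiple of $M$. Consider any randomized rule that selects $z^t$ from the past payoffs of all players. Then there are a fixed payoff sequence with values in $[0,\rho]$ and a player $i$ such that*
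$$
\mathbb E\,\mathrm{Reg}_i^T\geqslant\tfrac16\,\rho\sqrt{MT}.
$$

**Remark 5.** With $\hat u_i^t=0$ or $\hat u_i^t=u_i^{t-1}$, all prediction errors in Theorem 2 are at most $V=\rho^2T$. The bound then reads $\frac16\sqrt{MV}$. For fixed $n$ and $K$, both $M$ and $\alpha$ are $\Theta((\ln A)^K)$. Thus Theorem 1 is tight up to the factor $\ln(T+1)$ when $n\geqslant K$ and $V\geqslant(\ln A)^K$.

### 4.3 Analysis

**Proof of Lemma 1.** Part (a) is the triangle inequality for the vectors $f\sqrt{P_z}$ and $f\sqrt{P_{z'}}$. Part (b) follows from the identity $|P-P'|=(\sqrt P+\sqrt{P'})\,|\sqrt P-\sqrt{P'}|$ and the Cauchy–Schwarz inequality.

For (c), suppress $h$ and factor the summand as
$$
\Big[\sqrt c\,\big|\sqrt{x'}-\sqrt x\big|\big(\sqrt y+\sqrt{y'}\big)\Big]\cdot\Big[\sqrt c\,\big|\sqrt{y'}-\sqrt y\big|\big(\sqrt x+\sqrt{x'}\big)\Big].
$$
As a vector on $H_k$, each bracket has norm at most $2d$.

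For (d), consider the law on $H_{k+1}$ obtained by following $z$ up to $H_k$ and then playing $z'$. Its distance to $P_{z'}$ equals $\mathrm{dist}_k(z,z')$. By subadditivity, its squared distance to $P_z$ is at most $\sum_j\|f_j\|_{z,k}^2$. ∎

**Proof of Lemma 2.** By perfect recall, $x[h]$ equals either $1$ or $x[I]\,x_I(a)$, where $(I,a)$ is the player's last decision before $h$. Hence there are vectors $f_I$ such that
$$
\lambda L(x)-R(x,y)=\text{const}+\sum_Ix[I]\big(\langle f_I,x_I\rangle-\nu_I\varphi(x_I)\big),
$$
where $\nu_I=\sum_k\sum_{h\in I\cap H_k}w_k\,c(h)\,y[h]>0$.

Working upward from the last decisions, let $q_I(a)=f_I(a)+\sum_Jv_J$, where $J$ ranges over the information sets that immediately follow $(I,a)$. Here
$$
v_I=\max_\pi\ \big(\langle q_I,\pi\rangle-\nu_I\varphi(\pi)\big).
$$
The objective is strictly concave. Its stationarity condition is solved by $\pi\propto\exp(\Lambda q_I/(\nu_I\theta))$ with $\theta=1+g(\pi)$. The right side of this scalar equation is continuous, is non-increasing in $\theta$, and lies in $[1,2]$, so a solution exists. Let $x_I^\lambda$ be this fully mixed maximizer. Stationarity gives
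$$
\langle q_I,x_I\rangle-\nu_I\varphi(x_I)=v_I-\nu_IB_\varphi(x_I,x_I^\lambda).
$$
Multiply by $x[I]$ and sum over $I$. The terms $x[J]v_J$ cancel, except at the player's first information sets, where they are constant. This proves (2).

In particular, $x^\lambda$ maximizes $\lambda L-R(\cdot,y)$. Adding the optimality inequalities for $\lambda$ and $\lambda'$ gives $(\lambda-\lambda')\big(L(x^\lambda)-L(x^{\lambda'})\big)\geqslant0$. ∎

**Proof of Theorem 1.** Run the algorithm through round $T+1$, with any predictor in that last round. Since $L_i^1=0$, we have $\lambda_i^1=1$ and $z^1=z^0$. Also $R(z^0)=0$. Define
$$
G_i^t(\lambda,x)=\lambda L_i^t(x)+\alpha\ln\lambda-R(x,z_{-i}^{t-1}),\qquad\Phi^t=\sum_iG_i^t(\lambda_i^t,x_i^t).
$$
Then $\Phi^1=0$. Put $e_i^t=r_i^t-m_i^t$ and
$$
\begin{aligned}
\Gamma_i^t&=G_i^t(\lambda_i^t,x_i^t)-G_i^t(\lambda_i^{t+1},x_i^{t+1}),\\
E_i^t&=\lambda_i^{t+1}e_i^t(x_i^{t+1})-\lambda_i^te_i^t(x_i^t),\\
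J_i^t&=R(x_i^{t+1},z_{-i}^t)-R(x_i^{t+1},z_{-i}^{t-1}).
\end{aligned}
$$
We have $L_i^{t+1}-L_i^t=e_i^t+m_i^{t+1}$ and $e_i^t(x_i^t)=-m_i^t(x_i^t)$. Therefore
$$
\Phi^{t+1}-\Phi^t=\sum_i\Big(E_i^t-\Gamma_i^t-J_i^t+\lambda_i^{t+1}m_i^{t+1}(x_i^{t+1})-\lambda_i^tm_i^t(x_i^t)\Big).
$$
Sums over $t$ below run from $1$ to $T$. Since $m_i^1=0$ and $|\lambda_i^{T+1}m_i^{T+1}|\leqslant1$,
$$
\Phi^{T+1}\leqslant n+\sum_{i,t}\big(E_i^t-\Gamma_i^t-J_i^t\big).\tag{3}
$$

*Step 1: local moves control the distribution of play.* Consider the window of profiles
$$
\mathcal W_t=\prod_j\{x_j^{t-1},x_j^t,x_j^{t+1}\},
$$
and let $d_k^t$ be its diameter in $\mathrm{dist}_k$. Note that $d_1^t=0$. Define the local moves
$$
\delta_i^t(h)=\mathrm{Hel}(x_{i,h}^{t+1},x_{i,h}^t)\leqslant\sqrt2,\qquad\gamma_i^t(h)=\big|g(x_{i,h}^{t+1})-g(x_{i,h}^t)\big|\leqslant1 .
$$
Let $a_{i,k}^t$ and $b_{i,k}^t$ be their respective norms on $H_k$ under the profile $(x_i^{t+1},z_{-i}^{t-1})\in\mathcal W_t$. Since $z^1=z^0$, we have $\delta_i^0=\gamma_i^0=0$, and we set $a_{i,k}^0=b_{i,k}^0=d_k^0=0$.

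Dropping the index $i$ or $t$ means taking the Euclidean norm over it. For example, $(a_k^t)^2=\sum_i(a_{i,k}^t)^2$ and $a_k^2=\sum_t(a_k^t)^2$. Put
$$
\Sigma_a=\sum_{k=1}^Kw_ka_k^2,\qquad\Sigma_b=\sum_{k=1}^Kw_kb_k^2,\qquad\Sigma_d=\sum_{k=1}^{K+1}w_kd_k^2 .
$$

Consecutive windows intersect. Thus Lemma 1(a) gives, for every $z\in\mathcal W_t$,
$$
\|\delta_j^t\|_{z,k}\leqslant a_{j,k}^t+\sqrt2\,d_k^t,\qquad\|\delta_j^{t-1}\|_{z,k}\leqslant a_{j,k}^{t-1}+\sqrt2\,(d_k^t+d_k^{t-1}),\tag{4}
$$
$$
\|\gamma_j^s\|_{z,k}\leqslant b_{j,k}^s+d_k^t+d_k^{t-1}\qquad\text{for }s\in\{t-1,t\}.\tag{5}
$$
At a node $h$, two strategies of player $j$ in $\mathcal W_t$ are within Hellinger distance $\delta_j^{t-1}(h)+\delta_j^t(h)$. By Lemma 1(d) and (4),
$$
d_{k+1}^t\leqslant d_k^t+a_k^t+a_k^{t-1}+\sqrt{2n}\,(2d_k^t+d_k^{t-1}).
$$
Take Euclidean norms over $t$ and use $1+3\sqrt{2n}\leqslant5\sqrt n$. This gives $d_{k+1}^2\leqslant50n\,d_k^2+8a_k^2$.

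Multiplying by $w_{k+1}=w_k/W$ and summing yields $W\Sigma_d\leqslant50n\Sigma_d+8\Sigma_a$. Since $50n\leqslant W/9$, we get $W\Sigma_d\leqslant9\Sigma_a$, and hence
$$
\frac{\Sigma_a}{2\Lambda}\geqslant555\,n^3\,\Sigma_d.\tag{6}
$$

*Step 2: the terms $\Gamma$.* Fix $i$ and $t$, and write $\lambda,x,L,G$ for $\lambda_i^t,x_i^t,L_i^t,G_i^t$. Take any strategy $x'$ and any $\lambda'\in(0,\eta_i^t]$. Put
$$
\kappa=\lambda'/\lambda,\qquad\mu=\min\{|\kappa-1|,(\kappa-1)^2\},\qquad\Delta=R(x',z_{-i}^{t-1})-R(x,z_{-i}^{t-1}).
$$
Let $D\geqslant0$ be the right side of (2) evaluated at $x'$, so that $\lambda L(x')=\lambda L(x)+\Delta-D$. Substituting gives the identity
$$
G(\lambda,x)-G(\lambda',x')=(1-\kappa)\vartheta(\lambda)+\alpha(\kappa-1-\ln\kappa)+\kappa D-(\kappa-1)\Delta .
$$
By step 3 of the algorithm, either $\vartheta(\lambda)\geqslant0$ and $\kappa\leqslant1$, or $|\vartheta(\lambda)|\leqslant1/t$. Moreover,
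$$
\kappa-1-\ln\kappa\geqslant\frac{(\kappa-1)^2}{2\max\{1,\kappa\}}\geqslant\frac\mu4 .
$$
It follows that
$$
G(\lambda,x)-G(\lambda',x')\geqslant25nw_1\mu+\kappa D-|\kappa-1|\,(|\Delta|+1/t).\tag{7}
$$
We have $|\Delta|+1/t\leqslant3nw_1$. Treating the cases $|\kappa-1|\leqslant1$ and $|\kappa-1|>1$ separately, we obtain
$$
G(\lambda,x)\geqslant G(\lambda',x')-3nw_1.\tag{8}
$$

Now take $(\lambda',x')=(\lambda_i^{t+1},x_i^{t+1})$, which is allowed because $\eta_i^{t+1}\leqslant\eta_i^t$. Denote the resulting $\mu$ and $\Delta$ by $\mu_i^t$ and $\Delta_i^t$. By (1),
$$
D\geqslant\widetilde D:=\sum_{k=1}^Kw_k\Big(\frac{(a_{i,k}^t)^2}{\Lambda}+\frac{(b_{i,k}^t)^2}{2}\Big),\qquad\text{and}\qquad\widetilde D\leqslant5w_1 .
$$
If $\kappa<\frac12$, then $\mu>\frac14$. So in all cases $\kappa D\geqslant\widetilde D/2-10w_1\mu$.

When $|\kappa-1|>1$, the quantity subtracted in (7) is at most $3nw_1\mu$. Otherwise, by Young's inequality, it is at most
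$$
(32w_1+1)\mu+\frac{\Delta^2}{128w_1}+\frac1{4t^2}.
$$
Since $(22n-42)w_1-1\geqslant1$, we conclude that
$$
\Gamma_i^t\geqslant\mu_i^t+\frac{\widetilde D}{2}-\frac{(\Delta_i^t)^2}{128w_1}-\frac1{4t^2}.
$$

To bound $\Delta_i^t$, first change the local terms $\varphi$ under the reach probabilities of $(x_i^{t+1},z_{-i}^{t-1})$, and then change the reach probabilities. Lemma 1(b) gives
$$
|\Delta_i^t|\leqslant\sum_{k=1}^Kw_k\big(2b_{i,k}^t+3n\,d_k^t\big).
$$
By Cauchy–Schwarz, $(\Delta_i^t)^2\leqslant w_1\sum_{k\leqslant K}w_k\big(16(b_{i,k}^t)^2+36n^2(d_k^t)^2\big)$. Summing over $i$ and $t$,
$$
\sum_{i,t}\Gamma_i^t\geqslant\sum_{i,t}\mu_i^t+\frac{\Sigma_a}{2\Lambda}+\frac{\Sigma_b}{8}-n^3\Sigma_d-n.\tag{9}
$$

*Step 3: the terms $E$.* Suppress $i$, and write $d=d_{K+1}^t$. Then
$$
E^t=\lambda^{t+1}\big(e^t(x^{t+1})-e^t(x^t)\big)+(\lambda^{t+1}-\lambda^t)\,e^t(x^t).
$$
Using the rectangle $(x^t,x^{t+1};z_{-i}^{t-1},z_{-i}^t)$ and Lemma 1(b,c),
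$$
e^t(x^{t+1})-e^t(x^t)=(u^t-\hat u^t)(x^{t+1},z_{-i}^t)-(u^t-\hat u^t)(z^t)+\square\hat u^t\leqslant2\rho^td+4d^2 .
$$
Also $|e^t(x^t)|=|m^t(x^t)|\leqslant2d$. Both learning rates lie in $(0,1]$, so $(\lambda^{t+1}-\lambda^t)^2\leqslant\mu^t$. Young's inequality now gives
$$
E^t\leqslant(\eta^{t+1}\rho^t)^2+6d^2+\mu^t .
$$
Furthermore,
$$
\sum_t(\eta^{t+1}\rho^t)^2=\alpha\sum_t\frac{V^t-V^{t-1}}{\alpha+V^t}\leqslant\alpha\ln\Big(1+\frac{V^T}{\alpha}\Big)\leqslant\alpha\ln(T+1).
$$
Since $w_{K+1}=1$, we obtain
$$
\sum_{i,t}E_i^t\leqslant n\alpha\ln(T+1)+6n\Sigma_d+\sum_{i,t}\mu_i^t.\tag{10}
$$

*Step 4: the terms $J$.* This is where the players' sharing of $R$ is used. Let $\zeta^i$ be the profile in which players $1,\dots,i$ use their round-$t$ strategies and the rest use those of round $t-1$. Let $\square_i$ and $\square_i'$ be the mixed differences on the rectangles
$$
(x_i^t,x_i^{t+1};z_{-i}^{t-1},z_{-i}^t)\qquad\text{and}\qquad(x_i^{t-1},x_i^t;z_{-i}^{t-1},\zeta_{-i}^i).
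$$
Expanding both gives
$$
J_i^t=\square_iR+\square_i'R+R(z^t)-R(z^{t-1})-R(\zeta^i)+R(\zeta^{i-1}).
$$
Summed over $i$ and $t$, the last four terms telescope to $(n-1)R(z^T)\geqslant0$.

It remains to bound $2n$ mixed differences per round. Each rectangle $(x,x';y,y')$ above lies in $\mathcal W_t$. In it, each player either stays fixed or makes one move $x_j^s\to x_j^{s+1}$ with $s\in\{t-1,t\}$.

At a node $h$, let $\phi,\phi'$ be the values of $\varphi$ for $x,x'$. Let $\psi,\psi'$ be the sums of the other players' values under $y,y'$. Suppressing $h$,
$$
\square R_k=\sum_{H_k}c\,\Big[(x'-x)(y'-y)(\phi'+\psi')+(\phi'-\phi)\,x\,(y'-y)+(\psi'-\psi)\,y\,(x'-x)\Big].
$$
By Lemma 1(c), the first term contributes at most $6n(d_k^t)^2$ in absolute value. In the other two terms, the value of $\varphi$ for player $j$ changes by at most $2\gamma_j^s$. By Lemma 1(b) and (5), that player contributes at most $4d_k^t(b_{j,k}^s+d_k^t+d_k^{t-1})$. Thus
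$$
|\square R_k|\leqslant6n(d_k^t)^2+4n\,d_k^t(d_k^t+d_k^{t-1})+4\sqrt n\,d_k^t(b_k^t+b_k^{t-1}).
$$
By Cauchy–Schwarz, the total over all rounds and all $2n$ rectangles is at most
$$
28n^2d_k^2+16n^{3/2}d_kb_k\leqslant526\,n^3d_k^2+b_k^2/8 .
$$
Therefore
$$
-\sum_{i,t}J_i^t\leqslant526\,n^3\Sigma_d+\Sigma_b/8.\tag{11}
$$

*Step 5: individual regret.* Substitute (9), (10) and (11) into (3). The terms in $\mu$ and $\Sigma_b$ cancel. Using $6n\leqslant2n^3$ and then (6),
$$
\Phi^{T+1}\leqslant2n+n\alpha\ln(T+1)+529\,n^3\Sigma_d-\frac{\Sigma_a}{2\Lambda}\leqslant2n+n\alpha\ln(T+1).
$$
In the other direction, (8) gives for each player $j$, every strategy $x$, and every $\lambda\in(0,\eta_j^{T+1}]$,
$$
G_j^{T+1}(\lambda_j^{T+1},x_j^{T+1})\geqslant\lambda L_j^{T+1}(x)+\alpha\ln\lambda-5nw_1 .
$$
Every $\eta_j^{T+1}$ lies in $[1/(T+1),1]$. For $j\neq i$, choose $\lambda=1/(T+1)$, so that $\lambda L_j^{T+1}\geqslant-1$. For player $i$, choose $\lambda=\eta_i^{T+1}$ and the best strategy in hindsight. Adding these bounds and comparing with the upper bound on $\Phi^{T+1}$,
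$$
\eta_i^{T+1}\,\mathrm{Reg}_i^T\leqslant3n+5n^2w_1+2n\alpha\ln(T+1)\leqslant3n\alpha\ln(T+1).
$$
Dividing by $\eta_i^{T+1}=\sqrt{\alpha/(\alpha+V_i^T)}$ proves the bound. The claims for a fixed game follow from $V_i^T\leqslant1$. ∎

**Proof of Theorem 2.** By scaling, assume $\rho=1$. Players $1,\dots,K$ move once each, in order, and see all earlier actions. Any further players are inactive. Player $k<K$ chooses a word $a_k\in[Q]^{\ell+1}$, and player $K$ chooses $a_K\in\{\pm1\}^\ell$. It suffices to prove the bound in expectation over a random payoff sequence drawn in advance.

*The payoffs.* Split time into $M$ equal blocks, indexed by $[\ell]^K$ in lexicographic order. Let $j(t)$ be the block of round $t$. For each $k<K$ and each $b\in[\ell]^{k-1}$, draw an independent uniform word $\sigma^b\in[Q]^{\ell+1}$. Also draw independent uniform signs $\xi_t$. In round $t$, with $j=j(t)$:

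- Player $k<K$ receives $1$ if, for every $l\leqslant k$, the word $a_l$ agrees with $\sigma^{j_{<l}}$ in its first $j_l$ letters. Otherwise it receives $0$.
- Player $K$ receives $\frac12\big(1+\xi_t\,a_K(j_K)\big)$.

For $b\in[\ell]^k$ with $k<K$, let $C(b)$ be the set of histories $(a_1,\dots,a_k)$ such that, for every $l\leqslant k$, the longest common prefix of $a_l$ and $\sigma^{b_{<l}}$ has length exactly $b_l$. For fixed $k$ these classes are disjoint, since a history determines $b_1,b_2,\dots$ in turn.

Let $p_t(b)$ be the probability of $C(b)$ under $z^t$, and put
$$
\theta_k=\frac1T\sum_t\mathbb E\,p_t\big(j_{\leqslant k}(t)\big),\qquad\theta_0=1 .
$$

*Low regret forces play through the classes.* The assumption on $T$ gives $T/(32K)\geqslant\sqrt{MT}/6$. We may therefore assume that $\mathbb E\,\mathrm{Reg}_k^T\leqslant T/(32K)$ for every $k<K$, since otherwise we are done.

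Player $k$ could play $\sigma^b$ after every history in $C(b)$, for all $b\in[\ell]^{k-1}$. This fixed strategy has expected average payoff at least $\theta_{k-1}$. Hence the actual expected average payoff of player $k$ is at least $\theta_{k-1}-1/(32K)$.

Suppose player $k$ receives $1$ in block $j$ but the history is outside $C(j_{\leqslant k})$. Then for some $l\leqslant k$, the word $a_l$ matches letter $j_l+1$ of $\sigma^{j_{<l}}$. That letter has not yet affected any payoff, so each such match has probability $1/Q$. Consequently
$$
\theta_k\geqslant\theta_{k-1}-\frac1{32K}-\frac kQ,\qquad\text{and so}\qquad\theta_{K-1}\geqslant\frac{15}{16}.
$$

*The last player pays in every block.* For $b\in[\ell]^{K-1}$ and $s\in[\ell]$, define
$$
X_{b,s}=\sum_{t:\,j_K(t)=s}p_t(b)\,\xi_t,\qquad Y_{b,s}=\sum_{t:\,j(t)=(b,s)}\xi_t .
$$
Player $K$ earns $T/2$ in expectation. In hindsight, it can play $a_K(s)=\operatorname{sign}X_{b,s}$ on $C(b)$. On the remaining histories, it can choose signs whose contribution is nonnegative. Thus
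$$
\mathbb E\,\mathrm{Reg}_K^T\geqslant\tfrac12\sum_{b,s}\mathbb E|X_{b,s}|.
$$

A sum of $N$ independent uniform signs has mean absolute value at least $\sqrt{N/2}$ (Szarek, 1976). Therefore $\sum_{b,s}\mathbb E|Y_{b,s}|\geqslant\sqrt{MT/2}$.

Next, write $X_{b,s}-Y_{b,s}=\sum_t\chi_{t,b,s}\,\xi_t$. The coefficient $\chi_{t,b,s}\in[-1,1]$ depends only on the words, the algorithm's randomness, and earlier signs. Since the classes are disjoint,
$$
\sum_{b,s}\chi_{t,b,s}^2\leqslant\sum_{b,s}|\chi_{t,b,s}|\leqslant2\big(1-p_t(j_{<K}(t))\big).
$$
Martingale increments are orthogonal, so
$$
\sum_{b,s}\mathbb E(X_{b,s}-Y_{b,s})^2\leqslant2T(1-\theta_{K-1})\leqslant T/8 .
$$
Cauchy–Schwarz then gives $\sum_{b,s}\mathbb E|X_{b,s}-Y_{b,s}|\leqslant\sqrt{MT/8}$. Altogether,
$$
\mathbb E\,\mathrm{Reg}_K^T\geqslant\frac12\Big(\frac1{\sqrt2}-\frac1{\sqrt8}\Big)\sqrt{MT}\geqslant\frac{\sqrt{MT}}6.\qquad∎
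$$

## 5 Conclusion and Discussion

At any fixed depth, the players of a general-sum extensive-form game can all have logarithmic regret with no dependence on the number of information sets. Changing payoffs add a term of order $(\ln A)^{K/2}\sqrt V$, up to a factor $\ln T$. The exponent $K/2$ cannot be improved when $n\geqslant K$.

Three questions remain open here. First, we do not know whether the factor $\ln T$ can be removed while keeping the bound free of the size of the tree. Second, Theorem 2 uses $K$ players and changing payoffs, so it does not determine the best exponent for fewer players or for a fixed game. Third, RCO observes the other players' behavioral strategies in order to evaluate the shared regularizer. The cancellation in Step 4 depends on this, and a guarantee from payoff gradients alone would need a different argument.
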